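# Gaussian limits for posteriors of α-stable sheets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stable sheets are used as priors in Bayesian inversion because they are not Gaussian. We ask whether this property survives conditioning on accurate data. For blocky targets, it does not in any dimension $d\ge2$, for any $0<\alpha<2$. In Wasserstein distance, and on the scale of its own spread, the posterior approaches that of a Brownian sheet prior centred at the true function, with an explicit amplitude. We prove this for tempered posteriors with complete data, and for the ordinary posterior of the measured coefficients when their number is proportional to the effective dimension. The exact contraction radius, the risk of the conditional mean and the coverage of credible balls follow. In dimension one the Gaussian limit fails.

**AMS subject classifications:** 60G52, 62G20, 62F15, 62M40.

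## 1. Introduction

In a Bayesian inverse problem, the prior decides what the reconstruction looks like at the scales which the data barely resolve. Gaussian priors blur edges at these scales, and heavy-tailed random fields have been proposed as a remedy. A basic example is the symmetric $\alpha$-stable sheet on $[0,1]^d$, which is a sum of jumps and has infinite variance.

Stable sheets remain non-Gaussian when the computational mesh is refined. Here we refine the data instead. Is the posterior still non-Gaussian when the noise is small?

### 1.1. Related work

Lassas and Siltanen [14] showed that total variation priors can become Gaussian under mesh refinement. Markkanen et al. [17] introduced Cauchy difference priors to avoid this, and Sullivan [20] and Hosseini [12] proved well-posedness for heavy-tailed priors. Chada, Lasanen and Roininen [9] placed stable sheets in $L^p$ and studied the convergence of discretized posteriors at a fixed noise level. They left contraction rates as a direction for future work.

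Contraction rates are known for heavy-tailed series priors with independent coefficients, often for tempered posteriors; see Agapiou and Castillo [2] and Agapiou, Castillo and Egels [3]. These results bound the size of the posterior and do not identify its shape. Moreover, the Fourier coefficients of a stable sheet are dependent.

The nonparametric Bernstein–von Mises theorems of Castillo and Nickl [8] give Gaussian limits in weak norms, in which the prior disappears. In $L^2$ the prior does not disappear, even when it is Gaussian [11]. For regression with a product prior and a dimension proportional to the sample size, Sáenz and Sur [18] find marginals that are Gaussian tilts of the prior. We know of no earlier result on the limiting shape of the posterior of a stable sheet in $L^2$.

Our proof borrows several ideas. Gaussian mixture representations were applied to small deviations of stable sheets by Aurzada, Lifshits and Linde [5]. Bounding a normalizing constant by a net of gradients comes from Chatterjee and Dembo [10]. The comparison of point processes through conditional intensities follows Schuhmacher and Stucki [19], and the auxiliary law in Section 4 is a planted model in the sense of [1]. Weak correlations of hyperbolic sums in $d\ge2$ also drive the solution of the Brownian small ball problem by Bilyk, Neumayer and Ullrich [6], where the hyperbolic cosine identity of our Lemma 3.4 appears as well.

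### 1.2. Our contribution

We observe Fourier coefficients of a function $u_0$ with noise of order $n^{-1/2}$. The function may be, for instance, any step function on axis-parallel boxes.

(i) For $d\ge2$, Theorem 4.3 shows that the posterior is within Wasserstein distance $o(r_n)$ of an explicit Gaussian measure whose spread is
$$r_n\asymp n^{-1/(2+\alpha)}(\log n)^{\alpha(d-1)/(2+\alpha)}.$$
That measure is the posterior for the prior $u_0+a_nB$, where $B$ is the Brownian sheet and $a_n$ is explicit. Thus the heavy tails remove the bias at the edges and select the amplitude $a_n$. To leading order they have no other effect.

(ii) We obtain the exact contraction radius, the risk of the conditional mean and the leading term of the log marginal likelihood. The error of the conditional mean is asymptotically a linear filter of the noise, and credible balls have coverage tending to one.

(iii) Proposition 4.7 shows that the Gaussian limit fails for $d=1$.

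The theorem excludes one combination, the untempered posterior with infinitely many measurements. There we determine only the marginal likelihood.

#### 1.2.1. Outline

Section 2 fixes the model. Section 3 shows that a stable sheet tilted by a quadratic form is nearly Gaussian, as is every law close to it in relative entropy. Section 4 adds the target and the noise. Section 5 lists open questions.

## 2. Background material

### 2.1. Notation and preliminaries

Let $T=[0,1]^d$. The norms of $L^2(T)$ and $\ell^2$, and the operator norm, are all written $\|\cdot\|$. Sequences are identified with diagonal operators. We write $D(\cdot\|\cdot)$ for relative entropy and $\mathcal W$ for the quadratic Wasserstein distance. Besides the chain rule, joint convexity and data processing for $D$, we use four known facts.

The entropy inequality states that
$$\mathbb E_\rho f\le D(\rho\|\rho')+\log \mathbb E_{\rho'}e^f. \tag{2.1}$$
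Talagrand's inequality [21] for a Gaussian measure on a Hilbert space states that
$$\mathcal W^2(\rho,\mathcal N(m,\Sigma))\le 2\|\Sigma\|\,D(\rho\|\mathcal N(m,\Sigma)). \tag{2.2}$$
For centred laws with finite second moments on a Euclidean space of any dimension, Bołbotowski and Bouchitté [7] proved that
$$\mathcal W^2(\rho,\rho')\le 4\sup\{\mathbb E_\rho f-\mathbb E_{\rho'}f:\ f\in C^2,\ \|\nabla^2f\|\le1\}. \tag{2.3}$$
Finally, a Poisson process $A$ with intensity $m$ satisfies Mecke's formula $\mathbb E\sum_{z\in A}f(z,A\setminus z)=\mathbb E\int f(z,A)\,m(dz)$, and its multivariate version [15].

Fix $0<\alpha<2$. The stable sheet is $U(x)=M([0,x])$, where $\mathbb E\exp(i\int f\,dM)=\exp(-\int_T|f|^\alpha)$. Let $\mu$ be its law on $L^2(T)$. The LePage series
$$U=\sum z\,1_{[x,\mathbf 1]} \tag{2.4}$$
runs over a Poisson process of points $(x,z)$ with intensity proportional to $|z|^{-1-\alpha}dx\,dz$. Summed in order of decreasing $|z|$, it converges almost surely in $L^2(T)$ [9, Theorem 3.6].

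For $j\in\mathbb N^d$ put
$$\lambda_j=\prod_i\big(\pi(j_i-\tfrac12)\big)^{-2},\qquad e_j(x)=\prod_i\sqrt2\sin\big(\pi(j_i-\tfrac12)x_i\big),$$
and define $\varphi_j$ like $e_j$, with cosines. Both systems are orthonormal bases, and $(\lambda_j,e_j)$ are the eigenpairs of the covariance of the Brownian sheet. Since $\langle 1_{[x,\mathbf 1]},e_j\rangle=\sqrt{\lambda_j}\varphi_j(x)$, we have
$$\langle U,e_j\rangle=\sqrt{\lambda_j}\int\varphi_j\,dM. \tag{2.5}$$

The classical count of lattice points under a hyperbola gives
$$\#\{j:t\lambda_j\ge1\}\sim\kappa(t):=\frac{\sqrt t\,(\log\sqrt t)^{d-1}}{\pi^d(d-1)!}\qquad(t\to\infty).$$
By regular variation, every piecewise continuous $g$ with $|g(s)|\le C\log(1+s)$ then satisfies
$$\frac1{\kappa(t)}\sum_jg(t\lambda_j)\longrightarrow\int_0^\infty g(y^{-2})\,dy. \tag{2.6}$$

### 2.2. The Bayesian inverse problem

Unless stated otherwise, we assume
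$$d\ge2,\qquad 0\le\sigma\le1,\qquad 0<J\le\infty,\qquad(\sigma,J)\ne(1,\infty). \tag{2.7}$$
The parameter $\sigma$ will be the ratio of the true noise level to the assumed one, and $J$ will fix the number of measurements. Let $m_\alpha$ be the $\alpha$-th absolute moment of a standard normal variable, and put
$$I_{\sigma,J}=\int_0^J\Big(\frac1{1+y^2}-\frac{\sigma^2y^2}{(1+y^2)^2}\Big)dy .$$
For a precision $n\to\infty$, define $t>1$ and the *effective dimension* $N$ as the unique solution of
$$N=I_{\sigma,J}\,\kappa(t),\qquad t=(\alpha m_\alpha)^{2/\alpha}\,n\,N^{1-2/\alpha}. \tag{2.8}$$
Explicitly,
$$N\sim(\alpha m_\alpha)^{\frac2{2+\alpha}}\bigg(\frac{I_{\sigma,J}\sqrt n}{\pi^d(d-1)!}\Big(\frac{\alpha\log n}{2+\alpha}\Big)^{d-1}\bigg)^{\frac{2\alpha}{2+\alpha}}. \tag{2.9}$$
Set
$$s_j=t\lambda_j,\qquad \Lambda=\{j:s_j\ge J^{-2}\},\qquad \beta_j=\frac{s_j}{1+s_j}\quad(j\in\Lambda).$$
Let $L$ be the orthogonal projection onto the closed span of $\{e_j:j\in\Lambda\}$, which we identify with $\ell^2(\Lambda)$. If $J=\infty$, then $L$ is the identity. Otherwise $|\Lambda|\sim JN/I_{\sigma,J}$.

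The data are
$$Y=Lu_0+\sigma n^{-1/2}\eta,$$
where $\eta$ has the standard Gaussian product law $\gamma$ on $\mathbb R^\Lambda$. The posterior is
$$\mu^Y(du)\propto\exp\big(n\langle Y,Lu\rangle-\tfrac n2\|Lu\|^2\big)\mu(du).$$
For $\sigma=1$ this is the ordinary posterior. For $0<\sigma<1$ it is the tempered posterior, with the likelihood raised to the power $\sigma^2$. For $\sigma=0$ the data are exact. The prior does not depend on $n$.

In the variable $\theta=\sqrt n\,L(u-u_0)$,
$$\mu^Y(du)=Z(\eta)^{-1}\exp\big(\sigma\langle\eta,\theta\rangle-\tfrac12\|\theta\|^2\big)\mu(du). \tag{2.10}$$
The series $\langle\eta,\theta\rangle$ converges $\gamma\otimes\mu$-almost everywhere. We have $Z>0$ almost surely and $\mathbb EZ\le1$, so the posterior is well defined.

**Definition 2.1.** A function $u_0$ is *blocky* if there are $p>1/\alpha$ and $C$ such that, for every $k\ge1$, some $u_k=\sum_{i\le k}z_i1_{[x_i,\mathbf 1]}$ with $x_i\in T$ and $|z_i|\le Ck^C$ satisfies $\|u_0-u_k\|\le Ck^{-p}$.

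Finite linear combinations of indicators of axis-parallel boxes are blocky for every $\alpha$. For $\alpha>1$, so is the distribution function of any finite signed measure on $T$. Indeed, every probability distribution function on $T$ is within $Ck^{-1}(\log 2k)^{(3d+1)/2}$, uniformly, of the empirical one of some $k$ points [4].

Below, constants $C$ depend only on $d,\alpha,\sigma,J,u_0$. We also use a large cutoff $R$, on which constants $C_R$ may depend. An estimate involving $R$ is asserted for each fixed large $R$ and all $n\ge n_0(R)$.

## 3. α-stable sheets under a quadratic tilt

### 3.1. A Gaussian mixture

For $j\in\Lambda$ put $w_j=1-\sigma^2/(1+\sigma^2\beta_j)$ and $c_j=w_js_j$. By (2.7), $1/C\le w_j\le1$. Direct calculation gives
$$1+c_j=\frac{1+s_j}{1+\sigma^2\beta_j},\qquad \frac{c_j}{1+c_j}=\beta_j-\sigma^2\beta_j(1-\beta_j). \tag{3.1}$$
Hence $\sum_\Lambda c_j/(1+c_j)\sim N$ by (2.6). This section studies the law $\pi$ obtained by tilting the law of $X=\sqrt n\,w^{1/2}LU$ by $e^{-\|X\|^2/2}$.

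Let $\Lambda_R=\{j\in\Lambda:1/R\le s_j\le R\}$, $\Lambda_\infty=\Lambda$, and $\delta_R=R^{-1/2}\log R$. For finite $R$, (2.6) gives
$$|\Lambda_R|+\sum_{\Lambda_R}c_j\le C\sqrt R\,N,\quad \sum_{\Lambda\setminus\Lambda_R}\min(1,s_j)\le \frac{CN}{\sqrt R},\quad \sum_{\Lambda\setminus\Lambda_R}\log(1+c_j)\le C\delta_RN. \tag{3.2}$$

The following objects live on $\ell^2(\Lambda_R)$. We suppress their dependence on $R$, which is finite unless we say otherwise. Put
$$v_x=N^{-1/2}\big(\sqrt{c_j}\,\varphi_j(x)\big)_{j\in\Lambda_R},\qquad G=(I+c)^{-1},\qquad q_0(x)=\langle v_x,Gv_x\rangle .$$
Then $N\int v_xv_x^*\,dx=c$ and $\|v_x\|^2\le C\sqrt R$.

Let $\nu$ be the multiple of $b^{-1-\alpha/2}db$ on $(0,\infty)$ for which
$$\int(1-e^{-by^2/2})\,\nu(db)=\psi(y):=\frac{|y|^\alpha}{\alpha m_\alpha}.$$
Averaging over $y\sim\mathcal N(0,q)$ gives
$$\int\big(1-(1+bq)^{-1/2}\big)\nu(db)=\mathbb E\psi(y)=q^{\alpha/2}/\alpha. \tag{3.3}$$
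Let $P$ be the law of a Poisson process $A$ on $T\times(0,\infty)$ with intensity $N\,dx\,\nu(db)$. Its marks $b$ are almost surely summable, and we consider only such configurations. Define
$$K_A=\sum_{(x,b)\in A}b\,v_xv_x^*,\qquad G_A=(I+K_A)^{-1},\qquad q_A(x)=\langle v_x,G_Av_x\rangle .$$
Then
$$\mathbb E_P\,e^{-\langle\xi,K_A\xi\rangle/2}=\exp\Big(-N\int\psi(\langle\xi,v_x\rangle)\,dx\Big). \tag{3.4}$$
By (2.5) and (2.8), this is the characteristic function of the restriction of $X$ to $\Lambda_R$. That restriction is therefore a mixture of the laws $\mathcal N(0,K_A)$.

For $R\le\infty$ set
$$z_R=\mathbb E_P\det(I+K_A)^{-1/2},\qquad P_R(dA)=z_R^{-1}\det(I+K_A)^{-1/2}P(dA).$$
The determinants increase with $R$, and $z_R\downarrow z_\infty=\mathbb Ee^{-\|X\|^2/2}$. Taking $R=\infty$ and completing the square, we get
$$\pi=\int\mathcal N(0,I-G_A)\,P_\infty(dA). \tag{3.5}$$

Adding a point $(x,b)$ to $A$ multiplies the determinant by $1+bq_A(x)$, and
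$$G_{A\cup(x,b)}=G_A-\omega\,(G_Av_x)(G_Av_x)^*,\qquad \omega=\frac b{1+bq_A(x)}. \tag{3.6}$$
Since $\|G_Av_x\|^2\le q_A(x)$, the trace norm satisfies
$$\|G_A-G_{A'}\|_1\le\sum_{(x,b)\in A\triangle A'}\min(1,b\|v_x\|^2). \tag{3.7}$$

### 3.2. The normalizing constant

The first lemma is the only place where $d\ge2$ is used.

**Lemma 3.1.** *For fixed $R$ the following hold.*

*(a) $N\iint\langle v_x,v_y\rangle^4\,dx\,dy\to0$.*

*(b) $q_0\le C$ and $\int|q_0-1|\le CR^{-1/2}$.*

*(c) For each $\varepsilon>0$, the set $\mathcal Q$ of functions $x\mapsto\langle v_x,Sv_x\rangle$ with $0\le S\le I$ contains an $\varepsilon$-net, in $L^2(T)$, of cardinality $e^{o(N)}$.*

*Proof.* (a) Apply the one-dimensional Sobolev embedding $H^{1/4}\subset L^4$ in each variable, using Minkowski's integral inequality. This gives
$$\Big\|\sum a_j\varphi_j\Big\|_{L^4}^2\le C\sum(j_1\cdots j_d)^{1/2}a_j^2 .$$
On $\Lambda_R$ we have $j_1\cdots j_d\le C_R\sqrt t$. Taking $a_j=c_j\varphi_j(y)/N$, we obtain, uniformly in $y$,
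$$N\int\langle v_x,v_y\rangle^4dx\le C_R\sqrt t/N\le C_R(\log t)^{1-d}.$$

(b) We have $q_0=N^{-1}\sum_{\Lambda_R}\frac{c_j}{1+c_j}\varphi_j^2\le C$. Its mean is $1+O(R^{-1/2})$ by (3.2). The functions $\varphi_j^2=\prod_i(1+\cos((2j_i-1)\pi x_i))$ and $\varphi_k^2$ are uncorrelated on $T$ unless $j_i=k_i$ for some $i$. For a given $j$, there are at most $C_R\sqrt t(\log t)^{d-2}=o(N)$ such $k\in\Lambda_R$. So the variance of $q_0$ tends to zero.

(c) Consider $S\mapsto\langle v_\cdot,Sv_\cdot\rangle$ as a map from Hilbert–Schmidt operators to $L^2(T)$. Its product with its adjoint has kernel $\langle v_x,v_y\rangle^2$. By (a), the fourth powers of its singular values sum to $o(1/N)$. Hence only $o(N)$ of them exceed $\varepsilon|\Lambda_R|^{-1/2}$. Since $\|S\|_{\rm HS}\le|\Lambda_R|^{1/2}$, the set $\mathcal Q$ lies within $\varepsilon$ of a ball of radius $C\sqrt R$ in a subspace of dimension $o(N)$. A volume bound gives a $4\varepsilon$-net of size $e^{o(N)}$. ∎

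Define
$$F_n=\frac12\sum_\Lambda\log(1+c_j)+\Big(\frac1\alpha-\frac12\Big)N,\qquad \Delta_R(A)=\int\min\big(1,(q_A(x)-1)^2\big)dx .$$
Note that $F_n=O(N)$.

**Lemma 3.2.** *We have $\log z_\infty=-F_n+o(N)$. Moreover, for every law $Q$ of $A$,*
$$D(Q\|P_R)\le D(Q\|P_\infty)+C\delta_RN, \tag{3.8}$$
$$\mathbb E_Q\Delta_R\le C\big(N^{-1}D(Q\|P_R)+\delta_R\big). \tag{3.9}$$

*Proof.* Write $f(x)=\langle\xi,v_x\rangle$, so that $N\int f^2=\langle\xi,c\xi\rangle$. Integrating (3.4) over $\xi\sim\mathcal N(0,I)$ gives
$$z_R=\det(I+c)^{-1/2}\,\mathbb E_{\xi\sim\mathcal N(0,G)}\exp\Big(-N\int\big(\psi(f)-\tfrac12f^2\big)\Big).$$
Jensen's inequality, (3.3) and the bound $q^{\alpha/2}/\alpha-q/2\le1/\alpha-1/2$ show that $z_R\ge e^{-F_n}$. This holds for all $R$ and $n$, so $z_\infty\ge e^{-F_n}$.

For the upper bound, let $a$ be a function on $T$ bounded away from $0$ and $\infty$, and put $K[a]=N\int a(x)v_xv_x^*dx$. By (3.4), and then Jensen's inequality under $\mathcal N(0,G_A)$,
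$$\begin{aligned}\det(I+K[a])^{-1/2}&=\mathbb E_P\,\mathbb E_{\xi\sim\mathcal N(0,I)}\Big[e^{-\langle\xi,K_A\xi\rangle/2}\,e^{N\int(\psi(f)-af^2/2)}\Big]\\&\ge\mathbb E_P\Big[\det(I+K_A)^{-1/2}\,e^{N\int(q_A^{\alpha/2}/\alpha-aq_A/2)}\Big].\end{aligned}$$
The Fredholm expansion
$$\det(I+K[a])=\sum_{k\ge0}\frac{N^k}{k!}\int_{T^k}a(x_1)\cdots a(x_k)\det\big(\langle v_{x_i},v_{x_l}\rangle\big)_{i,l}\,dx$$
has nonnegative Gram determinants. Hence $\tau\mapsto\log\det(I+K[a^\tau])$ is convex, and its tangent at $\tau=0$ yields
$$\log\det(I+K[a])\ge\log\det(I+c)+N\int q_0\log a .$$
Put $h(q,a)=q^{\alpha/2}/\alpha-aq/2+\frac12\log a$. If $|\log a|\le C\log R$, then these inequalities, Lemma 3.1(b) and (3.2) give
$$\mathbb E_P\Big[\det(I+K_A)^{-1/2}e^{N\int h(q_A,a)}\Big]\le e^{C\delta_RN}\prod_\Lambda(1+c_j)^{-1/2}. \tag{3.10}$$

We now let $a$ depend on $A$, at a subexponential cost. Set $\hat a(q)=\min(1/q,e^{4/\alpha})$. For $q\ge e^{-4/\alpha}$,
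$$h(q,\hat a(q))=\tfrac1\alpha-\tfrac12+\tfrac1\alpha\big(q^{\alpha/2}-1-\log q^{\alpha/2}\big).$$
For smaller $q$ we have $h(q,\hat a(q))\ge\frac2\alpha-\frac12$. So there is $\varepsilon_0=\varepsilon_0(\alpha)>0$ with
$$h(q,\hat a(q))\ge\tfrac1\alpha-\tfrac12+\varepsilon_0\min(1,(q-1)^2).$$
On $[0,C\sqrt R]^2$, the function $h(q,\hat a(q'))$ is $C_R$-Lipschitz in $q'$. Sum (3.10) over $a=\hat a\circ q'$, with $q'$ in the net of Lemma 3.1(c) for $\varepsilon=\delta_R/C_R$. Since $q_A\in\mathcal Q$, we obtain
$$z_R\,\mathbb E_{P_R}e^{\varepsilon_0N\Delta_R}\le e^{-F_n+C\delta_RN}. \tag{3.11}$$

Thus $e^{-F_n}\le z_\infty\le z_R\le e^{-F_n+C\delta_RN}$, which proves the first claim because $\delta_R\to0$. The bound $dP_\infty/dP_R\le z_R/z_\infty$ proves (3.8). Finally, (3.11) and (2.1) prove (3.9). ∎

### 3.3. Poisson approximation of the mixing law

Let $P_*$ be the Poisson law with intensity $N\,dx\,\nu_*(db)$, where $\nu_*(db)=(1+b)^{-1/2}\nu(db)$. Let $\mathcal L$ be the class of measurable functions $\Psi$ with
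$$|\Psi(A)-\Psi(A')|\le\sum_{(x,b)\in A\triangle A'}\min(1,b).$$

**Lemma 3.3.** *If $Q=Q_n$ satisfies $D(Q\|P_\infty)=o(N)$, then $\sup_{\Psi\in\mathcal L}|\mathbb E_Q\Psi-\mathbb E_{P_*}\Psi|=o(N)$. Moreover, $\mathbb E_{P_*}\Delta_R\le C\delta_R$.*

*Proof.* We may assume $\Psi(\emptyset)=0$. Fix $0<\varepsilon<1$ and let $Q'\propto e^{\varepsilon\Psi}P_R$. Adding $z=(x,b)$ to $A$ multiplies $dQ'/dP$ by
$$p(z,A)=e^{\varepsilon(\Psi(A\cup z)-\Psi(A))}(1+bq_A(x))^{-1/2}\le e .$$
Mecke's formula therefore gives
$$\mathbb E_{Q'}\sum_{z\in A}g(z,A\setminus z)=N\,\mathbb E_{Q'}\iint g(z,A)\,p(z,A)\,\nu(db)\,dx. \tag{3.12}$$
In particular $\mathbb E_{Q'}|\Psi|\le CN$, and likewise $\mathbb E_{P_R}|\Psi|\le CN$. By Jensen's inequality,
$$D(Q'\|P_R)\le\varepsilon(\mathbb E_{Q'}\Psi-\mathbb E_{P_R}\Psi)\le C\varepsilon N .$$
Hence $\mathbb E_{Q'}\Delta_R\le C(\varepsilon+\delta_R)$ by (3.9).

Form $A_\tau$ by keeping each point of $A$ independently with probability $\tau$, and adding an independent Poisson process of intensity $(1-\tau)N\,dx\,\nu_*(db)$. Put $g_\tau(z,A)=\mathbb E[\Psi(A_\tau\cup z)-\Psi(A_\tau)\mid A]$, so that $|g_\tau|\le\min(1,b)$. Then
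$$\frac d{d\tau}\mathbb E[\Psi(A_\tau)\mid A]=\sum_{z\in A}g_\tau(z,A\setminus z)-N\iint g_\tau(z,A)\,\nu_*(db)\,dx .$$
We also have $|p(z,A)-(1+b)^{-1/2}|\le C\varepsilon+C\min(1,|q_A(x)-1|)$. Average over $Q'$, apply (3.12) and integrate over $\tau\in[0,1]$. This gives
$$|\mathbb E_{Q'}\Psi-\mathbb E_{P_*}\Psi|\le CN\sqrt{\varepsilon+\delta_R}.$$

Since $D(Q'\|P_R)\ge0$, we have $\log\mathbb E_{P_R}e^{\varepsilon\Psi}\le\varepsilon\mathbb E_{Q'}\Psi$. By (2.1) and (3.8), uniformly in $\Psi$,
$$\mathbb E_Q\Psi-\mathbb E_{P_*}\Psi\le\varepsilon^{-1}\big(o(N)+C\delta_RN\big)+CN\sqrt{\varepsilon+\delta_R}.$$
Divide by $N$ and let $n\to\infty$, $R\to\infty$ and $\varepsilon\to0$, in that order. As $\mathcal L=-\mathcal L$, the first claim follows.

For the second, note that $N\int|q_A-q_{A'}|\le R\|G_A-G_{A'}\|_1$. Thus $N\Delta_R/C_R\in\mathcal L$ by (3.7). Apply the first claim to $Q=P_\infty$, for which $\mathbb E_Q\Delta_R\le C\delta_R$ by (3.8) and (3.9). ∎

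### 3.4. Gaussian approximation

We do not compare the matrices $G_A$ and $G$ directly. Instead we show that a single sample from $\mathcal N(0,I-G_A)$ cannot detect their difference.

**Lemma 3.4.** *Let $A\sim P_*$, let $X\sim\mathcal N(0,I-G_A)$ given $A$, and let $\Gamma\sim\mathcal N(0,I-G)$. Uniformly over $f\in C^2(\mathbb R^{\Lambda_R})$ with $\|\nabla^2f\|\le1$,*
$$|\mathbb Ef(X)-\mathbb Ef(\Gamma)|\le CNR^{-1/4}\log R .$$

*Proof.* Take $\Gamma$ independent of $(A,X)$. Put $H=\nabla^2f$ and $X_\tau=\sqrt\tau X+\sqrt{1-\tau}\,\Gamma$. Given $A$, the vector $X_\tau$ is centred Gaussian with covariance
$$\Sigma=I-\tau G_A-(1-\tau)G\ \ge\ (1-\tau)C_R^{-1}I .$$
Gaussian interpolation and the identity $G-G_A=G_A(K_A-c)G$ give
$$\mathbb Ef(X)-\mathbb Ef(\Gamma)=\frac12\int_0^1\mathbb E\operatorname{tr}\big(H(X_\tau)G_A(K_A-c)G\big)d\tau. \tag{3.13}$$

Let $\chi(x,y)=\langle Gv_x,H(y)G_Av_x\rangle$. By Lemma 3.1(b), $|\chi(x,y)|\le C\sqrt{q_A(x)}$. The part of the expected trace containing $c$ is $N\,\mathbb E\int\chi(x,X_\tau)dx$. By Mecke's formula and (3.6), the part containing $K_A$ is
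$$N\,\mathbb E\iint\omega\,\chi(x,X_\tau+u_x)\,\nu_*(db)\,dx,\qquad u_x=g\sqrt{\tau\omega}\,G_Av_x, \tag{3.14}$$
where $g$ is an independent standard normal variable. Indeed, $bG_{A\cup(x,b)}v_x=\omega G_Av_x$, and the new point adds $\tau\omega(G_Av_x)(G_Av_x)^*$ to $\Sigma$.

We first remove the shift $u_x$. Fix $\tau<1$, $b$ and $|g|$. Given $A$, and after averaging over the sign of $g$, the law of $X_\tau+u_x$ has density
$$\ell_x=e^{-\langle u_x,\Sigma^{-1}u_x\rangle/2}\cosh\langle u_x,\Sigma^{-1}X_\tau\rangle$$
with respect to that of $X_\tau$. Write $C'$ for constants that may also depend on $R,\tau,b,|g|$. Since $\|u_x\|\le|g|$ and $\omega\le b$,
$$\mathbb E[(\ell_x-1)(\ell_y-1)\mid A]=\cosh\langle u_x,\Sigma^{-1}u_y\rangle-1\le C'\langle v_x,Sv_y\rangle^2,$$
where $S=G_A\Sigma^{-1}G_A$ and $\|S\|\le C'$.

The error made by dropping the shift, divided by $N$, is
$$\mathcal E=\mathbb E\operatorname{tr}\big(GH(X_\tau)G_A\,\Xi\big),\qquad \Xi=\int\omega\,(\ell_x-1)\,v_xv_x^*\,dx .$$
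Therefore
$$\mathcal E^2\le|\Lambda_R|\,\mathbb E\|\Xi\|_{\rm HS}^2\le C'N\,\mathbb E\iint\langle v_x,Sv_y\rangle^2\langle v_x,v_y\rangle^2\,dx\,dy .$$
With $\mathcal K=\int(v_x\otimes v_x)(v_x\otimes v_x)^*dx$, the double integral equals
$$\operatorname{tr}\big(\mathcal K(S\otimes S)\mathcal K\big)\le\|S\|^2\operatorname{tr}\mathcal K^2=\|S\|^2\iint\langle v_x,v_y\rangle^4dx\,dy .$$
By Lemma 3.1(a), $\mathcal E\to0$ uniformly in $f$. The bound on $\chi$ also gives $|\mathcal E|\le C_R\min(b,\sqrt b)$, which is $\nu_*$-integrable. By dominated convergence in $(\tau,b,g)$, dropping $u_x$ from (3.14) changes (3.13) by $o(N)$.

What remains is at most
$$CN\,\mathbb E\int\sqrt{q_A}\,|a_*(q_A)-1|\,dx,\qquad a_*(q)=\int\frac b{1+bq}\,\nu_*(db).$$
Differentiating (3.3) at $q=1$ shows that $a_*(1)=1$. The function $a_*$ is smooth and decreasing on $(0,\infty)$. For $q\le2$ we have $\sqrt q\,a_*(q)\le C\int\min(b,\sqrt b)\,\nu_*(db)<\infty$. Hence
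$$\sqrt q\,|a_*(q)-1|\le C\min(1,|q-1|)+\sqrt q\,1_{q>2}.$$
Since $q_A\le C\sqrt R$ and $\mathbb E_{P_*}\Delta_R\le C\delta_R$, the remaining term is at most $CN(\sqrt{\delta_R}+R^{1/4}\delta_R)$. ∎

**Theorem 3.5.** *If $\rho=\rho_n$ satisfies $D(\rho\|\pi)=o(N)$, then $\mathcal W^2\big(\rho,\mathcal N(0,\frac c{1+c})\big)=o(N)$ on $\ell^2(\Lambda)$.*

*Proof.* Write $\Sigma_A$ for $I-G_A$ when $R=\infty$, and $\Sigma_A^R$ for $I-G_A$ when $R$ is finite. Extend $\rho$ to a law of $(A,X)$ using the conditional law of $A$ given $X$ in (3.5). This does not change the relative entropy. If $Q$ is the resulting law of $A$, the chain rule gives
$$D(Q\|P_\infty)+\mathbb E_QD\big(\rho(\cdot\mid A)\,\|\,\mathcal N(0,\Sigma_A)\big)=o(N).$$
By (2.2), $\rho$ is within $\mathcal W$-distance $o(\sqrt N)$ of $\int\mathcal N(0,\Sigma_A)\,Q(dA)$.

Next we pass to finite $R$. Let $\Pi$ be the projection onto $\ell^2(\Lambda_R)$. The Schur complement formula gives $\Pi\Sigma_A\Pi\le\Sigma_A^R$, and the min–max principle gives $\operatorname{tr}\Sigma_A^R\le\operatorname{tr}\Sigma_A$. Thus $\operatorname{tr}(\Sigma^R_A-\Pi\Sigma_A\Pi)\le\operatorname{tr}(\Pi^\perp\Sigma_A)$. Projecting and then adding an independent Gaussian vector, we find
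$$\mathcal W^2\big(\mathcal N(0,\Sigma_A),\mathcal N(0,\Sigma_A^R)\big)\le4\operatorname{tr}(\Pi^\perp\Sigma_A).$$
The indices with $s_j>R$ contribute at most $CN/\sqrt R$ to this trace. For those with $s_j<1/R$, use the Schur complement bound and (3.7) on that set of indices. By (3.2), they contribute at most $\sum_{(x,b)\in A}\min(1,Cb/\sqrt R)$. This function belongs to $\mathcal L$ for large $R$, and its $P_*$-mean is at most $CNR^{-\alpha/4}$. Lemma 3.3 gives
$$\mathbb E_Q\operatorname{tr}(\Pi^\perp\Sigma_A)\le CNR^{-\alpha/4}.$$

Finally, let $\|\nabla^2f\|\le1$ and $\Psi(A)=\int f\,d\mathcal N(0,\Sigma_A^R)$. Gaussian interpolation gives $|\Psi(A)-\Psi(A')|\le\frac12\|G_A-G_{A'}\|_1$, so $\Psi/C_R\in\mathcal L$. Lemmas 3.3 and 3.4, together with (2.3), give
$$\mathcal W^2\Big(\int\mathcal N(0,\Sigma_A^R)\,Q(dA),\ \mathcal N(0,I-G)\Big)\le CNR^{-1/4}\log R .$$
By (3.2), the squared distance from $\mathcal N(0,I-G)$ to $\mathcal N(0,\frac c{1+c})$ is at most $CN/\sqrt R$. Combine these bounds and let $n\to\infty$, then $R\to\infty$. ∎

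## 4. Posterior analysis

### 4.1. Translating the prior

From now on $u_0$ is blocky. The next lemma says that the jumps of $u_0$ can be added or removed at a negligible cost in entropy.

**Lemma 4.1.** *There is a random function $\zeta$, with $n\|\zeta-u_0\|^2$ bounded by a deterministic $o(N)$, having the following property. If $D(\rho\|\mu)=O(N)$ and $u\sim\rho$ is independent of $\zeta$, then the laws $\rho^\pm$ of $u\pm\zeta$ satisfy*
$$D(\rho^\pm\|\mu)\le D(\rho\|\mu)+o(N).$$

*Proof.* Take $u_k$ from Definition 2.1, with $k=\lceil N^{a}\rceil$ and $1/(\alpha p)<a<1$. By (2.9), $n\|u_0-u_k\|^2=o(N)$ and $k\log n=o(N)$. Let $h$ be a large negative power of $n$, and set
$$E_i=\{(x,z)\in T\times\mathbb R:\ |x-x_i|_\infty\le h,\ |z-z_i|\le2h,\ |z|\ge h\}.$$
Under the intensity in (2.4), each $E_i$ has mass $p_i\in[n^{-C},n^C]$. Draw one point from the normalized intensity on each $E_i$, independently, and let $\zeta$ be the sum of the $k$ corresponding terms $z1_{[x,\mathbf 1]}$. For a suitable choice of the power, $\|\zeta-u_k\|\le1/n$.

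Let $\mu^+$ be the law of $U+\zeta$. By the multivariate Mecke formula, the Poisson process with the $k$ added points has density at most $S^k/\prod p_i$ with respect to the original process. Here $S$ is the number of points in $\bigcup E_i$. A Poisson variable satisfies $\mathbb ES^l\le(\mathbb ES+l)^l$. Therefore, for each fixed integer $r\ge1$,
$$\log\int\Big(\frac{d\mu^+}{d\mu}\Big)^{r+1}d\mu=O(k\log n)=o(N).$$
Data processing gives $D(\rho^+\|\mu^+)\le D(\rho\|\mu)$. Applying (2.1) to $r\log(d\mu^+/d\mu)$, we get
$$D(\rho^+\|\mu)=D(\rho^+\|\mu^+)+\mathbb E_{\rho^+}\log\frac{d\mu^+}{d\mu}\le\Big(1+\frac1r\Big)D(\rho\|\mu)+o(N).$$
Since $r$ is arbitrary, the claim holds for $\rho^+$. The case of $\rho^-$ is symmetric. ∎

Recall that $\theta=\sqrt nL(u-u_0)$, and define the probability measure
$$\tilde\mu(du)=\tilde z^{-1}e^{-\langle\theta,w\theta\rangle/2}\mu(du).$$

**Lemma 4.2.** *We have $\log\tilde z=-F_n+o(N)$. If $D(\rho\|\tilde\mu)=o(N)$ and $u\sim\rho$, then $\theta$ can be coupled with $\theta'\sim\mathcal N(0,\beta+\sigma^2\beta^2)$ so that $\mathbb E\|\theta-\theta'\|^2=o(N)$.*

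*Proof.* For $u_0=0$ this follows from Lemma 3.2 and Theorem 3.5. Indeed $X=w^{1/2}\theta$, $w\ge1/C$, and $w^{-1}c/(1+c)=\beta+\sigma^2\beta^2$ by (3.1).

In general, put
$$\mathcal F_{u_0}(\rho)=D(\rho\|\mu)+\tfrac12\mathbb E_\rho\langle\theta,w\theta\rangle=D(\rho\|\tilde\mu)-\log\tilde z .$$
Lemma 4.1 and the Cauchy–Schwarz inequality give
$$\mathcal F_{u_0}(\rho^+)\le\mathcal F_0(\rho)+o(N),\qquad \mathcal F_0(\rho^-)\le\mathcal F_{u_0}(\rho)+o(N),$$
whenever the functional on the right is $O(N)$. So the two minima agree up to $o(N)$, which is the first claim. If $D(\rho\|\tilde\mu)=o(N)$, then $\rho^-$ minimizes $\mathcal F_0$ up to $o(N)$. The case $u_0=0$ then applies to $\sqrt nL(u-\zeta)$, which differs from $\theta$ by $o(\sqrt N)$ in norm. ∎

### 4.2. The Gaussian limit

Let $\mu^Y_L$ be the posterior law of $Lu$. When $J=\infty$, this is the whole posterior. Define
$$r_n^2=\frac1n\sum_\Lambda\beta_j\sim\frac{\arctan J}{I_{\sigma,J}}\cdot\frac Nn .$$

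**Theorem 4.3.** *Let $0<\alpha<2$, assume (2.7), and let $u_0$ be blocky. Then, as $n\to\infty$,*
$$\mathbb E\,\mathcal W^2\Big(\mu_L^Y,\ \mathcal N\big(Lu_0+\beta(Y-Lu_0),\ n^{-1}\beta\big)\Big)=o(r_n^2), \tag{4.1}$$
$$-\mathbb E\log Z(\eta)=\frac12\sum_\Lambda\big(\log(1+s_j)-\sigma^2\beta_j\big)+\Big(\frac1\alpha-\frac12\Big)N+o(N). \tag{4.2}$$

The Gaussian measure in (4.1) is exactly the posterior of $Lu$ for the prior $u_0+\sqrt{t/n}\,B$. For $J=\infty$, (2.6) reduces (4.2) to $-\mathbb E\log Z\sim(\frac1\alpha+\frac12)N$.

*Proof.* Let $\mathbb Q$ be the law of $(\eta,u)$ when $\eta\sim\gamma$ and $u$ is drawn from the posterior.

*Step 1: a planted law.* Define $\tilde{\mathbb Q}$ by drawing $u\sim\tilde\mu$ first, and then drawing $\eta$ from
$$\gamma_\theta=\mathcal N\Big(\frac{\sigma\theta}{1+\sigma^2\beta},\ \frac1{1+\sigma^2\beta}\Big).$$
Since $\beta$ is summable, $\gamma_\theta$ is equivalent to $\gamma$. By the definition of $w$, the density of $\tilde{\mathbb Q}$ with respect to $\gamma\otimes\mu$ is
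$$\hat z^{-1}\exp\Big(\sigma\langle\eta,\theta\rangle-\tfrac12\|\theta\|^2-\tfrac{\sigma^2}2\langle\eta,\beta\eta\rangle\Big),\qquad \hat z=\tilde z\prod_\Lambda(1+\sigma^2\beta_j)^{-1/2}.$$
Comparing with (2.10), we see that $\mathbb Q$ and $\tilde{\mathbb Q}$ have the same conditional law of $u$ given $\eta$. The $\eta$-marginal $\tilde\gamma$ of $\tilde{\mathbb Q}$ satisfies
$$\frac{d\tilde\gamma}{d\gamma}=\hat z^{-1}Z(\eta)\,e^{-\sigma^2\langle\eta,\beta\eta\rangle/2}.$$
Consequently
$$0\le D(\mathbb Q\|\tilde{\mathbb Q})=D(\gamma\|\tilde\gamma)=\log\hat z+\tfrac{\sigma^2}2\operatorname{tr}\beta-\mathbb E\log Z(\eta). \tag{4.3}$$

We also need the Gaussian law $\mathbb G$ of $(\eta,\theta')$, where $\theta'\sim\mathcal N(0,\beta+\sigma^2\beta^2)$ and $\eta\sim\gamma_{\theta'}$ given $\theta'$. Computing covariances shows that under $\mathbb G$,
$$\eta\sim\gamma,\qquad \theta'\mid\eta\sim\mathcal N(\sigma\beta\eta,\beta). \tag{4.4}$$

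*Step 2: the entropy in (4.3) is $o(N)$.* Apply Lemma 4.2 to $\rho=\tilde\mu$, and sample $\gamma_\theta$ and $\gamma_{\theta'}$ with the same noise. This couples $\tilde\eta\sim\tilde\gamma$ and $\eta\sim\gamma$ so that $\mathbb E\|\eta-\tilde\eta\|^2=o(N)$.

Let $m(\tilde\eta)$ be the conditional mean of $\theta$ under $\tilde{\mathbb Q}$. Lemma 4.2 gives $\mathbb E\|m(\tilde\eta)\|^2=O(N)$. By Jensen's inequality,
$$\log Z(\eta)\ge\log Z(\tilde\eta)+\sigma\langle\eta-\tilde\eta,m(\tilde\eta)\rangle ,$$
and the last term has expectation $o(N)$. Since $D(\tilde\gamma\|\gamma)\ge0$,
$$\mathbb E\log Z(\tilde\eta)\ge\log\hat z+\tfrac{\sigma^2}2\mathbb E\langle\tilde\eta,\beta\tilde\eta\rangle=\log\hat z+\tfrac{\sigma^2}2\operatorname{tr}\beta+o(N).$$
Thus $D(\mathbb Q\|\tilde{\mathbb Q})=o(N)$. Substituting Lemma 4.2 and (3.1) into (4.3) proves (4.2).

*Step 3: conditioning on the data.* By the chain rule and Lemma 4.2, the variable $\theta$ under $\mathbb Q$ can be coupled with $\theta'$ so that $\mathbb E\|\theta-\theta'\|^2=o(N)$. The chain rule also gives $\mathbb E D(\mathbb Q_{\eta|\theta}\|\gamma_\theta)=o(N)$. Applying (2.1) to $\log(d\gamma_\theta/d\gamma_{\theta'})$, we obtain
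$$D(\mathbb Q_{\eta|\theta}\|\gamma_{\theta'})\le2D(\mathbb Q_{\eta|\theta}\|\gamma_\theta)+\|\theta-\theta'\|^2 .$$

Let $\Pi$ again project onto $\ell^2(\Lambda_R)$, and let $\xi$ be an independent standard Gaussian vector in that space. Put $V=\Pi\theta+R^{-1/2}\xi$ under $\mathbb Q$, and define $V$ from $\theta'$ in the same way under $\mathbb G$. Joint convexity of $D$, applied to the coupling, gives
$$D(\mathbb Q_{\eta,V}\|\mathbb G_{\eta,V})\le\mathbb E\Big[D(\mathbb Q_{\eta|\theta}\|\gamma_{\theta'})+\tfrac R2\|\theta-\theta'\|^2\Big]=o(N).$$
Both $\eta$-marginals equal $\gamma$. The chain rule and (2.2) therefore yield
$$\mathbb E\,\mathcal W^2(\mathbb Q_{V|\eta},\mathbb G_{V|\eta})=o(N).$$
By (3.2) and the coupling, both $\mathbb E_{\mathbb G}\|V-\theta'\|^2$ and $\mathbb E_{\mathbb Q}\|V-\theta\|^2$ are at most $CN/\sqrt R$. The triangle inequality and (4.4) now give
$$\limsup_{n\to\infty}N^{-1}\,\mathbb E\,\mathcal W^2\big(\mathbb Q_{\theta|\eta},\mathcal N(\sigma\beta\eta,\beta)\big)\le C/\sqrt R .$$
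Let $R\to\infty$ and return to $Lu=Lu_0+\theta/\sqrt n$. This is (4.1). ∎

### 4.3. Conditional mean and credible balls

Let $\hat u$ be the posterior mean of $Lu$. By (4.1) it exists for large $n$, even when $\alpha\le1$. Put
$$\varrho=\lim\frac{\sum_\Lambda\beta_j^2}{\sum_\Lambda\beta_j}=\frac12+\frac{J}{2(1+J^2)\arctan J}<1,$$
with $\varrho=\frac12$ when $J=\infty$.

**Corollary 4.4.** *Under the assumptions of Theorem 4.3, the following hold.*

*(a) $\mathbb E\|\hat u-Lu_0-\beta(Y-Lu_0)\|^2=o(r_n^2)$ and $\mathbb E\|\hat u-Lu_0\|^2=(\sigma^2\varrho+o(1))\,r_n^2$.*

*(b) If $u$ is drawn from the posterior, then in probability*
$$\|Lu-\hat u\|/r_n\to1,\qquad \|Lu-Lu_0\|/r_n\to\sqrt{1+\sigma^2\varrho}.$$

*(c) For any fixed level in $(0,1)$, the smallest closed ball centred at $\hat u$ with at least that $\mu_L^Y$-mass contains $Lu_0$ with probability tending to one.*

*Proof.* The distance between two means is at most the Wasserstein distance, which gives (a). Under $\mathbb G$, the vectors $\theta'-\sigma\beta\eta$, $\theta'$ and $\sigma\beta\eta$ are centred Gaussian, with covariances $\beta$, $\beta+\sigma^2\beta^2$ and $\sigma^2\beta^2$. Their squared norms have variance $O(N)$, so each equals the trace of its covariance up to $o(N)$ in probability. With (4.1), this proves (b) and shows that $\|\hat u-Lu_0\|/r_n\to\sigma\sqrt\varrho<1$. By (b), the radius of the credible ball divided by $r_n$ tends to one. This proves (c). ∎

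**Remark 4.5.** The centring at $u_0$ is a real gain over the centred prior $\sqrt{t/n}\,B$. For $u_0=1$ and $J=\infty$, the conditional mean for that prior has squared bias $2^d\sum\lambda_j(1+s_j)^{-2}\asymp N/t$. This is much larger than $r_n^2\asymp N/n$.

**Remark 4.6.** Formula (4.2) also holds for $(\sigma,J)=(1,\infty)$. With complete data, $\mathbb E\log Z$ is an even convex function of $\sigma$. Its value at $\sigma=1$ is therefore at least its value at any $\sigma\in[0,1)$. On the other hand, for $\sigma=1$ the constant $Z$ for finite $J$ is a conditional expectation of the one for $J=\infty$, so Jensen's inequality gives an upper bound. By (2.6) and (2.9), the two bounds agree to leading order as $\sigma\uparrow1$ and $J\uparrow\infty$.

### 4.4. Failure in dimension one

**Proposition 4.7.** *Let $d=1$, $\sigma=0$, $L=I$ and $u_0=0$. For each $x\in(0,1)$, the posterior law of $n^{1/(2+\alpha)}u(x)$ converges to a non-Gaussian law. Moreover,*
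$$\liminf_{n\to\infty}\ n^{1/(2+\alpha)}\inf_{\rho\ \mathrm{Gaussian}}\mathcal W(\mu^Y,\rho)>0 .$$

*Proof.* Put $S=n^{\alpha/(2+\alpha)}$. Under the prior, $X(\tau)=S^{1/\alpha}u(\tau/S)$ is a stable Lévy motion. The posterior tilts it by $\exp(-\frac12\int_0^SX^2)$. By the Feynman–Kac formula, $X(Sx)$ has posterior density proportional to
$$\big(e^{-Sx\mathcal H}\delta_0\big)(y)\,\big(e^{-S(1-x)\mathcal H}1\big)(y),\qquad \mathcal H=(-\partial_y^2)^{\alpha/2}+\tfrac12y^2 .$$

The operator $\mathcal H$ has compact resolvent and a positivity improving semigroup. It therefore has a simple positive normalized ground state $\phi$ and a spectral gap. The function $e^{-\mathcal H}\delta_0$ is dominated by a stable density. The function $e^{-\mathcal H}1$ is at most one, and its integral is at most $\sqrt{2\pi}$ by Jensen's inequality. Both lie in $L^2$, so the posterior density converges in $L^1$ to $\phi^2$. If $E$ is the ground state energy, then $\hat\phi''=2(|\xi|^\alpha-E)\hat\phi$. No Gaussian function solves this equation, so $\phi^2$ is not Gaussian.

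Suppose that the last claim fails. Along a subsequence, and for almost every $x$, the variable $X(Sx)$ is then within $o(1)$ in mean square of a Gaussian variable. Its limit law would be Gaussian, which is a contradiction. ∎

## 5. Conclusions

For blocky targets in dimension at least two, a stable sheet prior behaves to leading order like a Brownian sheet prior centred at the target. The cause is geometric: there are $(\log n)^{d-1}$ dyadic shapes at the critical resolution, and this makes the overlaps in Lemma 3.1 small. That mechanism is only logarithmic in $n$, so the limit may be approached slowly in computations. Three questions remain open.

- We do not know whether (4.1) holds for $(\sigma,J)=(1,\infty)$. The weights $w_j$ then tend to zero, and our argument loses control of the highest frequencies.
- We have no result for targets outside Definition 2.1. For oblique or curved edges we expect a bias term.
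- Forward maps such as the Radon transform are not diagonal in the basis $e_j$, and would need a different version of Lemma 3.1.
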